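# The Limits of Separating Time from Graph in Temporal GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Product logics have recently been used to describe what temporal graph neural networks (TGNNs) can express. Recursive TGNNs express the whole logic $\mathsf{PTL}\times\mathsf K$, and time-and-graph TGNNs express a fragment $\mathcal L_1$ of it. Both architectures interleave temporal and graph processing at every snapshot. We determine how much of these results survives when the two are separated. Time-then-graph TGNNs are regarded as stronger than time-and-graph TGNNs and have been claimed to express $\mathcal L_1$. We show that they fail on $\mathsf P(\Diamond c_1\wedge\Diamond c_2)$, even with arbitrary sequence encoders and exact real arithmetic. For fixed topologies and truncated-ReLU networks, we give a decidable characterisation of the formulas they do express, and show that these can require networks of non-elementary size. Finally, no fixed number of alternations between time and graph suffices: for every $k$, some formula of $\mathcal L_1$ needs constantly many bits per embedding with $k+1$ rounds, but $\Theta(n)$ bits on $n$ snapshots with $k$ rounds.

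## 1 Introduction

Logic has become a standard measure of the power of graph neural networks (GNNs) [1, 2]. It is a *uniform* measure: a network expresses a formula only if one choice of weights is correct on inputs of every size. Sälzer, Wałęga and Lange [18] brought this approach to temporal GNNs (TGNNs). They proved that recursive TGNNs express every formula of the product logic $\mathsf{PTL}\times\mathsf K$ (their Theorem 1), and that time-and-graph TGNNs express a fragment $\mathcal L_1$ (their Theorem 4).

Both architectures feed the result of message passing back into a recurrence at every snapshot. Many models avoid this feedback, which prevents snapshots from being processed in parallel. *Time-then-graph* TGNNs [9] encode the history of each node and edge and then apply one static GNN. *Stacked* TGNNs, such as [24], alternate temporal and graph blocks a fixed number of times.

Can the two theorems be strengthened to these architectures? Gao and Ribeiro [9] proved that time-then-graph is strictly more expressive than time-and-graph, and [18, Section 7] concludes that time-then-graph TGNNs express $\mathcal L_1$. However, the simulation in [9] fixes the number of snapshots, so it leaves the uniform question open. The usual counterarguments do not apply either. Every formula has bounded radius, and any two inputs that a formula distinguishes are distinguished by some time-then-graph TGNN.

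**Our contribution.** We show that neither theorem can be strengthened in this way, and we measure what is lost. Below, $n$ is the number of snapshots and $\hat{\mathcal M}$ is the class of truncated-ReLU GNNs used in [18].

- The transfer claimed in [18] fails. No time-then-graph TGNN built from the usual activation and aggregation functions expresses $\mathsf P(\Diamond c_1\wedge\Diamond c_2)\in\mathcal L_1$, whatever its encoders. Piecewise-linear networks need $\Theta(n)$ neurons (Theorem 1).
- Over fixed topologies, time-then-graph TGNNs based on $\hat{\mathcal M}$ express a formula exactly when it is equivalent to a modal formula over regular properties of single histories. This is decidable, and infinite precision adds no formulas (Theorems 2 and 3).
- Over fixed topologies, every formula needs embeddings of $O(1)$, $\Theta(\log n)$ or $\Theta(n)$ bits (Theorem 4). The constant in the first case can be non-elementary in the formula (Theorem 5).
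- Stacked TGNNs form a strict hierarchy, and no level expresses $\mathcal L_1$. This holds for $\hat{\mathcal M}$ with infinite precision, and for arbitrary GNNs with $o(n)$ bits (Theorem 6).

## 2 Related work

**Temporal GNNs.** Earlier comparisons of architectures mostly concern distinguishing power or a fixed number of snapshots [5, 9, 22]. The negative results of [18] also rest on indistinguishable pairs of inputs. Roy and Dasgupta [17] separate a joint architecture from the two sequential ones for a fixed backbone GNN. Marisca et al. [13] find that interleaved and sequential convolutional models obey the same sensitivity bounds. We know of no earlier logical characterisation of time-then-graph TGNNs, and of no alternation hierarchy for stacked ones.

**Lower bounds for neural networks.** Loukas [12] applies communication bounds to GNNs. Theorem 1 uses two known tools: real communication protocols for ReLU networks [4, 21], and VC dimension across a split of the input, which [11] applies to transformers. Theorem 6 adapts pointer chasing [14, 15]. The behaviour of sum aggregation at high degree is exploited in [2, 16]. Our additional ingredient is a weighted blow-up that reduces *arbitrary real* embeddings to finitely many signatures.

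**Product logics.** We use the standard translation of product logics into monadic second-order logic [7] and Stockmeyer's yardsticks [19]. Non-elementary lower bounds for a different decomposition of modal formulas appear in [10]. Our trichotomy comes from the growth of regular languages [20], as does the one for sliding-window algorithms [8].

## 3 Notation

Let $[n]=\{1,\dots,n\}$. Fix a finite set $C$ of colours and let $\Sigma=\{0,1\}^C$. A *temporal graph* of length $n$ is a sequence $TG$ of finite undirected graphs $(V,E_t,c_t)$, $t\in[n]$, where $c_t:V\to\Sigma$. A *pointed* temporal graph also has a distinguished node.

The *history* of a node $u$ is the word $c_1(u)\cdots c_n(u)$. The history of an edge is the word in $\{0,1\}^n$ recording when it is present.

We call $TG$ *rigid* if $E_1=\dots=E_n$. Rigid temporal graphs are the product frames of [7], and they describe time series on a fixed network. A lower bound over them also holds over all temporal graphs.

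## 4 Time-then-graph and stacked TGNNs

A message-passing network (MPNN) is a finite sequence of layers

$$\mathbf h_v\leftarrow\mathsf{comb}\big(\mathbf h_v,\ \mathsf{agg}\{\!\{\mathsf{msg}(\mathbf h_v,\mathbf h_u,\mathbf e_{uv})\mid \{u,v\}\in E\}\!\}\big).$$

A *head* is an MPNN followed by an output neuron with activation $\mathsf{trReLU}(x)=\max(0,\min(1,x))$. It accepts when this neuron has value $1$. We use three increasingly large classes, and allow real weights in all lower bounds.

- In $\hat{\mathcal M}$, the message is $\mathbf h_u$, aggregation is the sum, and $\mathsf{comb}$ is a feedforward $\mathsf{trReLU}$ network.
- In $\mathcal M_{\mathsf{pl}}$, both $\mathsf{msg}$ and $\mathsf{comb}$ are feedforward networks with ReLU, $\mathsf{trReLU}$ or identity activations. Aggregation is the sum, mean or maximum.
- In $\mathcal M_{\mathsf{tame}}$, the inputs accepted on each fixed pointed graph form a set definable in an o-minimal expansion of the real field. By [23], this covers all networks built from arithmetic, comparisons, roots, $\exp$ and $\log$. It therefore includes sigmoids, attention and normalisation.

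The *size* of a network in $\mathcal M_{\mathsf{pl}}$ is its number of neurons plus the number of coordinates aggregated by maximum.

**Definition 1** (after [9]). A *time-then-graph TGNN* in $\mathcal T_{\mathsf{TthenG}}[\mathcal M]$ consists of arbitrary *encoders* $f_V:\Sigma^+\to\mathbb R^d$ and $f_E:\{0,1\}^+\to\mathbb R^d$, and a head from $\mathcal M$. The head runs on $(V,\bigcup_tE_t)$, with nodes and edges labelled by their encoded histories.

**Definition 2.** A *stacked TGNN with $k$ rounds* in $\mathcal T^k_{\mathsf{stack}}[\mathcal M]$ is a composition $F_0,M_1,F_1,\dots,M_k,F_k$, applied from left to right. Each $M_j\in\mathcal M$ has any finite number of layers and acts on every snapshot separately. Each $F_j$ acts on every node separately. It is an arbitrary map from sequences of $n$ vectors to sequences of $n$ vectors, except that $F_k$ returns the verdict.

Encoders and temporal blocks thus include all recurrent networks, transformers and state-space models. They need not even be computable. A TGNN *uses $p$ bits* up to length $n$ if $f_V$, or each of $F_0,\dots,F_{k-1}$, produces at most $2^p$ different vectors on inputs of length at most $n$. Arithmetic inside the MPNNs is always exact.

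## 5 Expressiveness and the index of a formula

The formulas of $\mathsf{PTL}\times\mathsf K$ are given by

$$\varphi::=c\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Diamond\varphi\mid\mathsf Y\varphi\mid\mathsf P\varphi .$$

At $(v,t)$, the formula $\Diamond\varphi$ says that $\varphi$ holds at $(u,t)$ for some $\{u,v\}\in E_t$. The formula $\mathsf Y\varphi$ says that $t>1$ and $\varphi$ holds at $(v,t-1)$, and $\mathsf P\varphi$ says that $\varphi$ holds at $(v,s)$ for some $s<t$. We write $\Box\varphi=\neg\Diamond\neg\varphi$ and $\mathsf H\varphi=\varphi\wedge\neg\mathsf P\neg\varphi$. The *size* of a formula is its number of distinct subformulas, and its *modal depth* is the nesting depth of $\Diamond$.

A formula belongs to $\mathcal L_1$ if, in each subformula $\Diamond\psi$, either $\psi$ has no temporal operator or every occurrence of a colour in $\psi$ lies under a temporal operator of $\psi$.

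**Definition 3.** A TGNN *expresses* $\varphi$ if it accepts $(TG,v)$ exactly when $\varphi$ holds at $v$ in the last snapshot. We write $\mathcal L\le\mathcal T$ if every formula of $\mathcal L$ is expressed by a member of $\mathcal T$. A TGNN is *$n$-correct* for $\varphi$ if it agrees with $\varphi$ on all rigid inputs of length at most $n$.

**Definition 4.** Histories $x,x'$ of equal length are *interchangeable*, written $x\approx_\varphi x'$, if changing the history of one node from $x$ to $x'$ never changes the truth of $\varphi$ in a rigid pointed temporal graph. This is an equivalence relation. The *index* $\iota_\varphi(n)$ is the largest number of classes in $\Sigma^m$ for $m\le n$.

## 6 Logical expressiveness of time-then-graph TGNNs

Let $\delta=\mathsf P(\Diamond c_1\wedge\Diamond c_2)$. This formula of $\mathcal L_1$ says that the node once had neighbours of both colours at the same time.

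**Theorem 1.** *$\mathcal L_1\not\le\mathcal T_{\mathsf{TthenG}}[\mathcal M_{\mathsf{tame}}]$. More precisely:*

1. *No member of this class expresses $\delta$, even on rigid paths with three nodes.*
2. *A time-then-graph TGNN with a head from $\mathcal M_{\mathsf{pl}}$ that is $n$-correct for $\delta$ has head size $\Omega(n)$.*
3. *Every fixed formula has an $n$-correct time-then-graph TGNN with a head from $\hat{\mathcal M}$ of size $O(n)$.*

*Proof sketch.* On a path, $\delta$ asks whether two separately encoded sets of time points intersect. This relation has unbounded VC dimension and linear real communication complexity. See Appendix A.1.

If edges may change, both lower bounds already hold for $\mathsf P\Diamond c_1$ on two nodes. The theorem is consistent with [9], where the network may depend on $n$.

We next identify the formulas that remain expressible. An encoder can store a whole history in one real number, so counting embeddings gives no bound. Nevertheless, a head from $\hat{\mathcal M}$ can use only a bounded part of this information.

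**Theorem 2.** *If a member of $\mathcal T_{\mathsf{TthenG}}[\hat{\mathcal M}]$ with head size $U$ is $n$-correct for $\varphi$, then $\iota_\varphi(n)\le2^{O(U^2)}$. The implied constant is absolute.*

*Proof sketch.* Replace node number $w$ by $\lambda^w$ copies. The formula does not notice this. For large $\lambda$, only the signs of messages affect the head, and real vectors fall into $2^{O(U^2)}$ classes according to the signs they produce. See Appendix A.2.

A *separated formula* is built with $\neg,\wedge,\Diamond$ from regular languages $R\subseteq\Sigma^+$. The atom $R$ holds at the nodes whose history lies in $R$.

**Theorem 3.** *For $\varphi\in\mathsf{PTL}\times\mathsf K$, the following are equivalent over rigid temporal graphs.*

1. *$\varphi$ is expressed by a member of $\mathcal T_{\mathsf{TthenG}}[\hat{\mathcal M}]$.*
2. *$\varphi$ is expressed by a time-then-graph TGNN with an arbitrary head and a node encoder of finite range.*
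3. *$\iota_\varphi$ is bounded.*
4. *$\varphi$ is equivalent to a separated formula.*

*These conditions are decidable. When they hold, the separated formula is computable, and the encoder can be a finite automaton.*

*Proof sketch.* Theorem 2 gives (1)$\Rightarrow$(3). For (3)$\Rightarrow$(4), we show that a finite automaton recognises $\approx_\varphi$, and use its classes as atoms. See Appendix A.3.

Let $\mathrm{bits}_\varphi(n)$ be the least number of bits used by a time-then-graph TGNN, with any head, that is $n$-correct for $\varphi$.

**Theorem 4.** *For every $\varphi$, the function $\mathrm{bits}_\varphi(n)$ is $O(1)$, $\Theta(\log n)$ or $\Theta(n)$, and one can decide which. The three cases are attained by $\mathsf P\Diamond c_1$, by $\mathsf P(\mathsf Pc_1\wedge\neg\Diamond\mathsf Pc_1)$, and by $\delta$, respectively.*

*Proof sketch.* The least members of the $\approx_\varphi$-classes form a regular language. Its growth is bounded, polynomial or exponential. See Appendix A.4.

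The recursive TGNN of [18] has depth and width linear in the formula. No elementary bound holds for time-then-graph TGNNs, even for the formulas they express. Let $L_0=1$ and $L_{j+1}=L_j2^{L_j}$.

**Theorem 5.** *There are formulas $\chi_k$ of size $O(k)$ that satisfy the conditions of Theorem 3 and have the following property. Every time-then-graph TGNN expressing $\chi_k$ over rigid temporal graphs uses at least $L_k$ bits, and its head, if in $\hat{\mathcal M}$, has size $\Omega(\sqrt{L_k})$.*

*Proof sketch.* Nested binary counters force the length to be $L_k+1$. We conjoin this condition with $\delta$. See Appendix A.5.

## 7 Logical expressiveness of stacked TGNNs

Every formula can be evaluated bottom-up by a stacked TGNN with enough rounds. On rigid graphs $\Diamond$ commutes with $\mathsf Y$ and $\mathsf P$, so one might hope that a fixed number of rounds always suffices.

Let $\mathit{key}=\mathsf Yc_1$, $\mathit{val}=\mathsf Yc_2$ and $\mathit{bit}=\mathsf Yc_3$. Define

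$$\psi_0=\mathit{val}\wedge\mathit{bit},\qquad
\psi_i=\mathit{val}\wedge\mathit{bit}\wedge\neg\mathsf P\big(\mathit{key}\wedge\neg(\mathit{bit}\leftrightarrow\Diamond\Diamond\psi_{i-1})\big),\qquad
\varphi_k=\Diamond\psi_k .$$

The formula $\varphi_k$ has size $O(k)$. It lies in $\mathcal L_1$ because every colour occurs directly under $\mathsf Y$.

**Theorem 6.** *Fix $k\ge1$.*

1. *$\varphi_k$ is expressed by a member of $\mathcal T^{k+1}_{\mathsf{stack}}[\hat{\mathcal M}]$ that uses $O(1)$ bits.*
2. *A $k$-round stacked TGNN with arbitrary MPNNs that is $n$-correct for $\varphi_k$ uses at least $n/(k+1)-O(\log n)$ bits.*
3. *A member of $\mathcal T^k_{\mathsf{stack}}[\hat{\mathcal M}]$ that is $n$-correct for $\varphi_k$ contains an MPNN of size $\Omega(\sqrt n)$, whatever its precision.*

*Proof sketch.* The leaves of a star store $k$ lookup tables, and $\varphi_k$ follows a pointer through them. An MPNN of any depth obtains only a short summary of each table. Each round therefore advances the pointer by at most one step. See Appendix A.6.

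Part 2 is tight up to a constant factor, since the construction in Theorem 1(3) uses one round and $O(n)$ bits. As time-and-graph TGNNs express $\mathcal L_1$ [18], we obtain the following comparison.

**Corollary 7.** *The classes $\mathcal T^k_{\mathsf{stack}}[\hat{\mathcal M}]$ form a strict hierarchy. Neither they nor $\mathcal T_{\mathsf{TthenG}}[\mathcal M_{\mathsf{tame}}]$ can simulate all time-and-graph TGNNs, even over rigid temporal graphs of diameter two.*

## 8 Conclusion

The results of [18] depend on interleaving time and graph. Over fixed topologies, time-then-graph TGNNs based on $\hat{\mathcal M}$ retain exactly the formulas that can be separated, possibly at non-elementary cost. Each further round adds formulas, and no fixed number of rounds recovers $\mathcal L_1$.

**Limitations.** The classifications in Theorems 3 and 4 concern rigid temporal graphs. Theorems 2 and 6 use graphs of unbounded degree. In Theorem 3(1), the class $\hat{\mathcal M}$ cannot be replaced by $\mathcal M_{\mathsf{pl}}$: if histories are encoded as integers, maximum aggregation can test whether all neighbours share a node's history, a definable property of exponential index. We do not know whether the hierarchy remains strict for ReLU or attention at infinite precision, or whether the exponent in Theorem 6(3) is optimal.

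## A Omitted proofs

### A.1 Proof of Theorem 1

The following bound is known; see [4] and [21, Section 5]. We include a proof by the method of [4].

**Lemma 1.** *Consider a decision tree with queries $\alpha(X)+\beta(Z)\ge0$, for arbitrary real functions $\alpha,\beta$. If it decides whether $X,Z\subseteq[m]$ are disjoint, its depth is $\Omega(m)$.*

*Proof.* Let $\eta=0.55$, and consider one query on a rectangle $R=\mathcal X\times\mathcal Z$. Sort the rows and columns together by the values $\alpha(X)$ and $-\beta(Z)$, with columns first in ties. The answer is positive exactly when $Z$ precedes $X$.

Give each row weight $1/|\mathcal X|$ and each column weight $1/|\mathcal Z|$. Split the list into a weighted median element and the two parts on either side of it, and recurse on those parts. A part at depth $j$ has weight at most $2^{1-j}$, so it spans a rectangle of area at most $4^{-j}|R|$. The pairs separated by its split form at most four rectangles, each with a constant answer. This partitions $R$ into rectangles $R_i$ with

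$$\sum_i|R_i|^\eta\le4\sum_{j\ge0}2^j4^{-\eta j}|R|^\eta=c|R|^\eta$$

for an absolute constant $c$.

A tree of depth $Q$ therefore partitions all inputs into rectangles with constant verdict and $\sum_i|R_i|^\eta\le c^Q4^{\eta m}$. There are $3^m$ disjoint pairs, and a rectangle of disjoint pairs has area at most $2^m$. So the sum is at least $3^m2^{(\eta-1)m}$. Hence $c^Q\ge(3/2^{1.55})^m$, and $2^{1.55}<3$. ∎

For $X,Z\subseteq[n-1]$, take the rigid path $u-v-w$ of length $n$. Give $u$ colour $c_1$ at the times in $X$, and give $w$ colour $c_2$ at the times in $Z$. Then $\delta$ holds at $(v,n)$ exactly when $X\cap Z\ne\emptyset$.

**Part 1.** On this path, acceptance is a fixed definable relation $R(\mathbf a,\mathbf b)$, where $\mathbf a$ is the embedding of $u$ and $\mathbf b$ collects all other node and edge embeddings. Every family definable in an o-minimal structure has finite VC dimension [6, Chapter 5]. But as $Z$ varies, the sets $R(\cdot,\mathbf b)$ shatter the $n-1$ embeddings obtained from singletons $X$. Since $n$ is arbitrary, this is a contradiction.

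**Part 2.** We evaluate a head of size $U$ by a decision tree, as in [21]. The invariant is that, given the answers so far, every computed value has the form $\alpha(X)+\beta(Z)$. This holds for the embeddings and is preserved by affine maps, sums and means. At most two queries determine the active linear piece of a neuron, and one query determines a maximum over two neighbours. The graph has constant size, so the tree has depth $O(U)$. Lemma 1 gives $U=\Omega(n)$.

For $\mathsf P\Diamond c_1$, delete $w$ and let the edge $\{u,v\}$ be present at the times in $Z\cup\{n\}$. Both arguments apply unchanged.

**Part 3.** The encoder returns the truth values of $\mathsf Y^i\top$ and $\mathsf Y^ic$ for $0\le i<n$ and $c\in C$. For each subformula $\psi$, one layer computes the values of all $\mathsf Y^i\psi$ and copies the earlier values. It uses

$$\mathsf Y^i\neg\psi\equiv\mathsf Y^i\top\wedge\neg\mathsf Y^i\psi,\qquad
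\mathsf Y^i\Diamond\psi\equiv\Diamond\mathsf Y^i\psi,\qquad
\mathsf Y^i\mathsf P\psi\equiv\bigvee_{i<j<n}\mathsf Y^j\psi,$$

together with the facts that $\mathsf Y$ distributes over $\wedge$ and that $\mathsf Y^n\psi$ is false. All of these hold on rigid inputs of length at most $n$. Each value takes one $\mathsf{trReLU}$ neuron, so there are $O(1)$ layers of width $O(n)$. ∎

### A.2 Proof of Theorem 2

Number the $U$ neurons of an MPNN or head from $\hat{\mathcal M}$ in order of evaluation. If node $u$ has input $\mathbf z_u$, then neuron $g$ has value

$$a_g(u)=\mathsf{trReLU}\Big(\alpha_g(\mathbf z_u,a_{<g}(u))+\sum_{\{u,w\}\in E}\beta_g(\mathbf z_w,a_{<g}(w))\Big).$$

Here $\alpha_g$ is affine and $\beta_g$ is linear, with $\beta_g=0$ for neurons that do not read an aggregate.

For a vector $\mathbf z$ and $\sigma\in\{-,0,+\}^U$, define recursively

$$a^\sigma_g(\mathbf z)=\begin{cases}0&\text{if }\sigma_g=-,\\ \mathsf{trReLU}\big(\alpha_g(\mathbf z,a^\sigma_{<g}(\mathbf z))\big)&\text{if }\sigma_g=0,\\ 1&\text{if }\sigma_g=+,\end{cases}
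\qquad b^\sigma_g(\mathbf z)=\beta_g(\mathbf z,a^\sigma_{<g}(\mathbf z)).$$

The function $b_g^\sigma$ depends only on $\sigma_1,\dots,\sigma_{g-1}$. The *signature* of $\mathbf z$ records, for all $\sigma$ and $g$, the sign of $b^\sigma_g(\mathbf z)$ and whether $a^\sigma_g(\mathbf z)=1$.

**Lemma 2.** *There are at most $2^{O(U^2)}$ signatures.*

*Proof.* The vector $\mathbf z$ enters only through $2U$ linear forms, one in each $\alpha_g$ and one in each $\beta_g$. We may therefore treat it as a point of $\mathbb R^{2U}$.

A *mode* $\tau$ replaces each activation by the constant $0$, the constant $1$, or the identity applied to $\alpha_g$. Under $\tau$, the maps $\alpha_g,\beta_g$ become affine functions $\alpha_g^\tau,\beta_g^\tau$ of $\mathbf z$. Consider the $H=3U\cdot3^U$ functions $\alpha^\tau_g$, $\alpha^\tau_g-1$ and $\beta^\tau_g$. Given $\sigma$ and the signs of these functions at $\mathbf z$, we can determine neuron by neuron a mode that reproduces $a^\sigma(\mathbf z)$. These signs thus determine the signature.

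Finally, $H$ affine functions on $\mathbb R^{2U}$ have at most $\sum_{i\le2U}2^i\binom Hi\le(2H+1)^{2U}$ sign vectors. ∎

Now let the nodes be numbered $1,\dots,|V|$. The *limit run* assigns a vector $\sigma(u)$ to each node, by induction on $g$. The entry $\sigma_g(u)$ is the sign of $b_g^{\sigma(w)}(\mathbf z_w)$ for the largest neighbour $w$ of $u$ at which this number is non-zero. It is $0$ if there is no such neighbour. The neuron values at $u$ are then $a^{\sigma(u)}(\mathbf z_u)$.

**Lemma 3.** *Let a time-then-graph or stacked TGNN over $\hat{\mathcal M}$ be $n$-correct for $\varphi$. It remains $n$-correct when every MPNN is evaluated by its limit run.*

*Proof.* Fix a rigid input $TG$. For an integer $\lambda\ge1$, form $TG^\lambda$ by replacing each node $w$ with $\lambda^w$ copies that have the same history, and joining all copies of adjacent nodes. By induction on formulas, each copy satisfies the same formulas as its original.

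We claim that, for all large $\lambda$, the ordinary run on $TG^\lambda$ gives each copy of $u$ exactly the values that the limit run on $TG$ gives $u$. We use induction over the finitely many steps of the computation.

Encoders and temporal blocks receive identical inputs in the two runs. The pre-activation of a neuron has the form $\alpha+\sum_w\lambda^wb_w$, where $w$ ranges over the neighbours of $u$. By induction, $\alpha$ and the $b_w$ are the values from the limit run, so they do not depend on $\lambda$. If all $b_w$ vanish, the neuron has value $\mathsf{trReLU}(\alpha)$. Otherwise the pre-activation tends to $\pm\infty$, with the sign of the non-zero $b_w$ of largest index, and the value is eventually exactly $0$ or $1$. This proves the claim.

The limit run thus returns the verdict on $TG^\lambda$, which is correct. ∎

To prove the theorem, let $x,x'$ have equal length at most $n$, and suppose that $f_V(x)$ and $f_V(x')$ have the same signature. By induction on $g$, replacing $x$ with $x'$ at one node changes no entry $\sigma_g(u)$. The verdict at $v$ is determined by $\sigma(v)$ and the signature of $\mathbf z_v$, so it does not change either. Lemma 3 gives $x\approx_\varphi x'$, and Lemma 2 bounds the number of classes. ∎

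### A.3 Proof of Theorem 3

We identify a tuple of words of equal length with a word over the product alphabet. Languages definable in monadic second-order logic (MSO) over finite words are exactly the regular ones, and the translation is effective [3].

**Lemma 4.** *Let $\chi$ be a formula and $A$ a regular set of pairs of words of equal length. Consider the words $p$ such that $\chi$ has a rigid pointed model of length $|p|$ in which every history $z$ satisfies $(p,z)\in A$. These words form an effectively regular language.*

*Proof.* Let $n=|p|$, and let $r$ be the modal depth of $\chi$. An *annotation* $\rho$ assigns a set $\rho(\psi)\subseteq[n]$ to each colour and each subformula $\psi$ of $\chi$. It must respect the truth conditions of $\neg,\wedge,\mathsf Y,\mathsf P$, and the history $z$ given by its colours must satisfy $(p,z)\in A$.

Annotations $\rho,\rho'$ are *compatible* if $\rho'(\psi)\subseteq\rho(\Diamond\psi)$ and $\rho(\psi)\subseteq\rho'(\Diamond\psi)$ for every subformula $\Diamond\psi$. Every annotation is *$0$-good*. An annotation $\rho$ is *$(j+1)$-good* if, whenever $t\in\rho(\Diamond\psi)$, some compatible $j$-good $\rho'$ has $t\in\rho'(\psi)$. For fixed $j$, this is an MSO condition.

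It remains to show that a model exists exactly when some $r$-good $\rho$ has $n\in\rho(\chi)$. In a model, the actual truth values at each node form an annotation that is $j$-good for every $j$.

Conversely, build a tree of height at most $r$. Put $\rho$ at the root, and give each node at depth $j<r$ a witnessing $(r-j-1)$-good child for each requirement $t\in\rho(\Diamond\psi)$ of its own annotation. We claim that an annotation at depth $j$ is truthful for all subformulas of modal depth at most $r-j$. This follows by induction on formulas, and only the case $\Diamond\psi$ needs an argument. All neighbours have depth at most $j+1$, so they are truthful for $\psi$. If $\Diamond\psi$ is annotated at time $t$, a child witnesses it. If a neighbour satisfies $\psi$ at time $t$, compatibility forces $\Diamond\psi$ to be annotated. ∎

**Interchangeability is regular.** Take two copies of the colours, and let $\varphi'$ be $\varphi$ over the second copy. Apply Lemma 4 to $\neg(\varphi\leftrightarrow\varphi')$ with $p=(x,x')$, allowing the history $(x,x')$ and all histories $(y,y)$. A model exists exactly when replacing $x$ with $x'$ at some set of nodes can change the truth of $\varphi$. Making the replacements one at a time shows that this is equivalent to $x\not\approx_\varphi x'$.

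Call the lexicographically least member of a class its *representative*. The set $\mathrm{Rep}$ of all representatives is MSO-definable from $\approx_\varphi$, and hence effectively regular. So is each set $R_i$ of words whose representative is the $i$-th one of its length.

**Lemma 5.** *Let $\varphi$ have modal depth $r$. On rigid inputs of any fixed length $m$, it is equivalent to a separated formula of modal depth at most $r$ over the atoms $R_1,\dots,R_{\iota_\varphi(m)}$.*

*Proof.* For $t\le m$, translate each subformula $\psi$ into a modal formula $\psi^t$ over atoms $c^t$, meaning "has colour $c$ at time $t$". The translation commutes with $\neg,\wedge,\Diamond$. Put $(\mathsf Y\psi)^t=\psi^{t-1}$, read as false for $t=1$, and $(\mathsf P\psi)^t=\bigvee_{s<t}\psi^s$. On rigid inputs of length $m$, the formula $\varphi$ is equivalent to $\varphi^m$.

Replacing every history with its representative preserves $\varphi$. We may therefore substitute for $c^t$ the disjunction of those $R_i$ whose representative of length $m$ has colour $c$ at time $t$. ∎

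**The equivalences.** Theorem 2 gives (1)$\Rightarrow$(3). Histories of equal length with the same encoding are interchangeable, which gives (2)$\Rightarrow$(3).

Assume (4). Let the encoder run automata for the atoms and return their Boolean verdicts. A head from $\hat{\mathcal M}$ evaluates the modal formula, with one neuron for each Boolean operation or $\Diamond$, as in [1]. This gives (1) and (2).

Assume (3), with bound $I$. Up to equivalence, there is a computable finite list of modal formulas $\kappa$ of depth at most $r$ over $R_1,\dots,R_I$. Let $\mathrm{Len}_\kappa$ be the set of histories of those lengths at which $\varphi$ and $\kappa$ agree on all rigid inputs.

This set is effectively regular. To see this, introduce colours $d_i$, and allow only histories whose last letter has $d_i$ exactly when their $\Sigma$-part lies in $R_i$. Then apply Lemma 4 to $\neg(\varphi\leftrightarrow\kappa[d_i/R_i])$, with $p$ over a one-letter alphabet, and take the complement.

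By Lemma 5, every length is covered by some $\kappa$. Hence $\varphi$ is equivalent to the separated formula $\bigvee_\kappa(\mathrm{Len}_\kappa\wedge\kappa)$, which gives (4).

**Decidability.** We have $\iota_\varphi(n)=\max_{m\le n}|\mathrm{Rep}\cap\Sigma^m|$. Take a deterministic automaton for $\mathrm{Rep}$ in which every state lies on an accepting path. The standard classification of regular languages by growth [20] gives three cases:

- If some state lies on two different simple cycles of transitions, then $\iota_\varphi(n)=2^{\Theta(n)}$.
- Otherwise, if a path joins two different cycles, then $\Omega(n)\le\iota_\varphi(n)\le n^{O(1)}$.
- Otherwise, $\iota_\varphi$ is bounded.

These conditions are decidable. In the last case, we find $I$ by searching for the first empty $R_i$. ∎

### A.4 Proof of Theorem 4

An encoder must distinguish histories that are not interchangeable. Conversely, by Lemma 5 it suffices to encode the length and the class of a history. Hence

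$$\log_2\iota_\varphi(n)\le\mathrm{bits}_\varphi(n)\le\lceil\log_2(n\,\iota_\varphi(n))\rceil .$$

In the first two cases above, this gives $\Theta(n)$ and $\Theta(\log n)$. In the third, Theorem 3 gives $O(1)$.

On rigid inputs, $\mathsf P\Diamond c_1$ is equivalent to $\Diamond\mathsf Pc_1$, which is separated. The second example depends only on the first time at which each node has $c_1$, so its index is at most $n+1$. First times $i<j\le n-2$ are distinguished by giving the node one neighbour with first time $j$, so the index is unbounded. For $\delta$, the paths of Appendix A.1 distinguish all $2^{n-1}$ sets $X$. ∎

### A.5 Proof of Theorem 5

We use colours $s,e$ and $l_j,b_j,r_j,x_j$ for $j<k$. The formula $\mathit{st}=s\wedge\neg\mathsf Ps$ holds at most once at each node. The formula $\ell_j=\mathsf H(\neg\mathsf Y\top\to l_j)$ says that the node had $l_j$ at time $1$, so its truth does not depend on time. A node is an *$L$-timer* if, for every $t$, it has $e$ at time $t$ exactly when $t>L$ and $\mathit{st}$ holds at time $t-L$.

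Put

$$D_jz=\Diamond\big(\ell_j\wedge e\wedge\mathsf P(\mathit{st}\wedge z)\big),\qquad \gamma_j=\mathsf Y(r_j\wedge D_jx_j).$$

Define $\theta_0=\mathsf H(e\leftrightarrow\mathsf Y\mathit{st})$ and $\theta_{j+1}=\Box(\ell_j\to\theta_j)\wedge\mathsf H\xi_j$, where $\xi_j$ is the conjunction of

$$\begin{aligned}
&\Diamond(\ell_j\wedge\mathit{st}),\qquad z\to\Box(\ell_j\to z)\quad\text{for }z\in\{b_j,\neg b_j,x_j,\neg x_j\},\\
&b_j\leftrightarrow(\mathit{st}\vee D_jb_j),\qquad r_j\leftrightarrow(b_j\vee\gamma_j),\qquad x_j\leftrightarrow(r_j\oplus D_jx_j),\\
&e\leftrightarrow\big(b_j\wedge\gamma_j\wedge\neg\mathsf P(b_j\wedge\gamma_j)\big).
\end{aligned}$$

Here $\oplus$ is exclusive or. Each level adds a constant number of subformulas.

**Claim 1.** *In a rigid temporal graph, a node satisfying $\theta_j$ at the last time point is an $L_j$-timer.*

This is clear for $j=0$. Let $v$ satisfy $\theta_{j+1}$, and write $L=L_j$. By induction, its $\ell_j$-neighbours are $L$-timers. By the first line of $\xi_j$, one of them starts at each time point, and all of them copy $b_j$ and $x_j$ from $v$. So, for $z\in\{b_j,x_j\}$, the formula $D_jz$ holds at $(v,t)$ exactly when $t>L$ and $z$ holds at $(v,t-L)$.

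The remaining lines now determine $b_j,r_j,x_j,e$ at $v$ by recursion on time. All four are false until $\mathit{st}$ holds. From then on, $b_j$ marks the beginnings of consecutive blocks of length $L$. Within a block, $r_j$ is the incoming carry when $1$ is added to the number in the previous block. Thus in block $h=1,2,\dots$ the colour $x_j$ spells $h\bmod2^L$, least significant bit first. The formula $b_j\wedge\gamma_j$ marks an overflow in the preceding block. It first holds $L2^L$ steps after the start, which proves the claim.

**Claim 2.** *For all $n$ and $t\le n$, there is a rigid tree of length $n$ whose root satisfies $\theta_j$ at time $n$ and $\mathit{st}$ at time $t$. It uses only $s$, $e$ and colours of index below $j$, and its root has no colour $l_i$.*

A single node suffices for $j=0$. For $j+1$, take trees for $j$ with starts $1,\dots,n$. Colour their roots $l_j$ and join them to a new root that starts at $t$. Define $b_j,r_j,x_j,e$ at the new root by the recursion above, and copy $b_j,x_j$ to its children. The children still satisfy $\theta_j$, for two reasons. The colours added to them do not occur in $\theta_j$. Also, every modality of $\theta_j$ is restricted to nodes satisfying some $\ell_i$ with $i<j$, which excludes the new root. This proves the claim.

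Now let

$$\chi_k=\theta_k\wedge e\wedge\mathsf P(\mathit{st}\wedge\neg\mathsf Y\top)\wedge\delta .$$

By Claim 1, this formula is false on rigid inputs unless $n=L_k+1$. Its index is therefore bounded.

For $n=L_k+1$, take the tree from Claim 2 with start $1$. Attach to its root two further leaves, coloured by sets $X,Z\subseteq[L_k]$ as in Appendix A.1. They do not affect $\theta_k$, so $\chi_k$ holds exactly when $X\cap Z\neq\emptyset$. Different sets $X$ are thus not interchangeable, and $\iota_{\chi_k}(n)\ge2^{L_k}$. This gives the bound on bits, and Theorem 2 gives the bound on size. ∎

### A.6 Proof of Theorem 6

**Part 1.** The block $F_0$ computes $\mathit{key},\mathit{val},\mathit{bit}$ and $\psi_0$. For $1\le i\le k$, the MPNN $M_i$ appends the value of $\Diamond\Diamond\psi_{i-1}$, and $F_i$ computes $\psi_i$ with a finite automaton. Then $M_{k+1}$ computes $\Diamond\psi_k$, and $F_{k+1}$ returns its last value.

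**The hard inputs.** Let $n$ be large, $m=\lfloor(n-1)/(k+1)\rfloor$ and $N=2^m$. Divide the last $(k+1)m$ time points into consecutive intervals $I_0,\dots,I_k$ of length $m$. These avoid time $1$, so we can prescribe $\mathit{key},\mathit{val},\mathit{bit}$ on them freely.

An instance consists of a word $A_0\in\{0,1\}^m$ and tables $A_1,\dots,A_k:\{0,1\}^m\to\{0,1\}^m$. Put $y_0=A_0$ and $y_i=A_i(y_{i-1})$. We represent the instance by a rigid star with an uncoloured centre $v$ and $k+1$ groups of leaves.

- Group $0$ has one leaf. There $\mathit{val}$ holds exactly on $I_0$, where $\mathit{bit}$ spells $A_0$.
- Group $i\ge1$ has a leaf $(i,x)$ for each $x\in\{0,1\}^m$. There $\mathit{key}$ holds exactly on $I_{i-1}$, where $\mathit{bit}$ spells $x$. Also $\mathit{val}$ holds exactly on $I_i$, where $\mathit{bit}$ spells $A_i(x)$.

All other values are false. The nodes are numbered in the same way in all instances.

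We claim that, at every leaf, $\Diamond\Diamond\psi_i$ spells $y_i$ on $I_i$. This is clear for $i=0$. For $i\ge1$, only group $i$ satisfies $\mathit{val}$ on $I_i$. By induction, the last conjunct of $\psi_i$ holds there at $(i,x)$ exactly when $x=y_{i-1}$. That leaf spells $y_i$, which proves the claim. In particular, $\varphi_k$ holds at $(v,n)$ exactly when $y_k$ ends in $1$.

**Summaries.** We treat Parts 2 and 3 together. For each round and snapshot, we assign to each group a *summary*. It depends only on the input vectors of the group's leaves and has at most $(N+1)^q$ possible values. It has the following property.

> (∗) The output of the MPNN at any node is determined by that node's input, the centre's input, and the summaries of all groups.

For Part 2, suppose the TGNN uses $p$ bits, and let $q=2^p$. The summary counts how many leaves have each input vector. Property (∗) holds because MPNNs are invariant under isomorphism.

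For Part 3, suppose all MPNNs have size at most $U$. Evaluate them by limit runs, which is correct by Lemma 3, and let $q=2^{O(U^2)}$ bound their numbers of signatures. For each signature, the summary names the largest leaf of the group whose input has that signature, if there is one.

To verify (∗), note that all leaves have the same vector $\sigma$, since their only neighbour is $v$. We determine this vector and $\sigma(v)$ by induction on $g$. The entry $\sigma_g$ of the leaves is determined by the centre's input and $\sigma_{<g}(v)$. The sign of $b_g$ at a leaf is determined by its signature and the common $\sigma_{<g}$. The largest leaf at which this sign is non-zero therefore appears in a summary, and this determines $\sigma_g(v)$. Finally, a node's output is determined by its input and its vector $\sigma$.

The *record* of a group in a round is the list of its $n$ summaries. There are at most $S=(N+1)^{nq}$ possible records.

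**Eliminating rounds.** Suppose for a contradiction that $S^k<2^{N/2}$. For $j=0,\dots,k$, we construct a non-empty set of instances $\mathcal A_0\times\dots\times\mathcal A_k$ such that:

- (a) all records in rounds $1,\dots,j$ are constant on this set;
- (b) $\mathcal A_0,\dots,\mathcal A_{j-1}$ are singletons;
- (c) $|\mathcal A_i|\ge N^N/S^j$ for all $i>j$;
- (d) $y_j$ takes more than $N/2$ values on this set.

For $j=0$, take all instances. Now assume (a)–(d) for some $j<k$. Temporal blocks act on single nodes, so by (a) and (∗) the centre's input to round $j+1$ is constant, and each leaf's input depends only on its own history. The record of group $i$ in round $j+1$ is therefore a function of $A_i$ alone. For each $i>j$, shrink $\mathcal A_i$ to a largest subset on which this record is constant. Then $|\mathcal A_i|\ge N^N/S^{j+1}$.

Call $x$ *free* if $A(x)$ takes more than $N/2$ values as $A$ ranges over $\mathcal A_{j+1}$. More than $N/2$ words are free. Otherwise we would have

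$$|\mathcal A_{j+1}|\le (N/2)^{N/2}N^{N/2}=N^N2^{-N/2}<N^N/S^{j+1}.$$

By (b), $y_j$ depends only on $A_j$, and $\mathcal A_j$ has not been shrunk in this step. So by (d), some $A_j\in\mathcal A_j$ makes $y_j$ free. Replace $\mathcal A_j$ with $\{A_j\}$. Groups $0,\dots,j$ are now fixed, so their records in round $j+1$ are constant as well. Moreover, $y_{j+1}=A_{j+1}(y_j)$ takes more than $N/2$ values. This establishes (a)–(d) for $j+1$.

For $j=k$, properties (a) and (∗) make the verdict at $v$ constant. By (d), both last bits of $y_k$ occur. This contradicts correctness.

Hence $S^k\ge2^{N/2}$, that is, $knq\log_2(N+1)\ge N/2$. It follows that

$$\log_2q\ \ge\ m-1-\log_2\big(kn(m+1)\big)\ =\ \frac n{k+1}-O(\log n).$$

With $q=2^p$ this is Part 2, and with $q=2^{O(U^2)}$ it is Part 3. The proof uses only stars and their blow-ups, which have diameter two, as Corollary 7 requires. ∎
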